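# Bregman Iteration for Nonlinear Inverse Problems with Pure Total Variation Penalty and Large Cone Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse the iterated Tikhonov and Levenberg-Marquardt schemes of Bachmayr and Burger on a bounded convex set of admissible parameters. Existing convergence results require a uniformly convex term in addition to the total variation, and a tangential cone constant below one. We remove the first requirement for both schemes and the second for the iterated Tikhonov scheme.

Suppose that the cone condition holds on the admissible set with any finite constant and that the subproblems are solved globally. Then the iterated Tikhonov scheme, with an adaptive parameter rule and the discrepancy principle, converges along subsequences in the weak\* topology of $BV$, without any closeness assumption on the starting value. The convergence is strict under a continuity assumption on the derivative. Prescribed parameters are treated under further nonlinearity conditions, and the Levenberg-Marquardt scheme for small cone constants. The main theorem applies to discontinuous diffusion coefficients of arbitrary contrast with data in $H^1$.

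**AMS Subject classification:** 65J20, 65J22, 65N21, 47J06

## 1 Introduction

Bregman iteration was introduced in [OBG⁺05] to reduce the loss of contrast in total variation reconstructions. For linear equations it works with the total variation itself as penalty, and with the discrepancy principle it converges strictly in $BV$ along subsequences [FLR11].

Bachmayr and Burger [BB09] extended the iteration to nonlinear equations $F(x)=y$. They proved local weak\* convergence for the penalty $|x|_{BV}+\frac\kappa2\|x\|_{L^2}^2$ with $\kappa>0$ on planar domains. Their nonlinearity assumption is a strong form of the tangential cone condition of [HNS95],

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\eta\|F(z)-F(x)\|, \tag{1}$$

in which $\eta$ is proportional to $\|z-x\|_{L^2}$.

The closest later result is due to Jin and Zhong [JZ14]. They obtained local convergence of the iterated Tikhonov scheme, in norm and in Bregman distance, for uniformly convex penalties, continuous $F'$ and $\eta<1$. Related results for Landweber and Newton-type methods are given in [BH12; JW13; JY16; MPR23; IN26]. All of these use uniform convexity, together with a smallness condition on the nonlinearity that makes the Bregman distance to a solution decrease. Penalties without uniform convexity are admitted in [KP18], for a Gauss-Newton method without subgradient updates and for small $\eta$.

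In this paper we allow $\kappa=0$, any space dimension, and parameter spaces including $L^\infty$. The admissible set is bounded and convex, and the nonlinearity conditions are imposed on all of it. We prove the following.

- If (1) holds with *any finite* $\eta$, the iterated Tikhonov scheme with adaptive parameters and globally solved subproblems converges. The starting value need not be close to a solution, and any discrepancy factor $\tau>1$ is allowed (Theorem 8, our main result).
- Prescribed parameters suffice under a three-point condition with an arbitrary constant, if they change geometrically and fast enough (Theorem 9). They also suffice under an angle condition that covers every $\eta<1$ (Theorem 10). A finite $\eta$ alone is not enough for prescribed parameters (Example 11).
- The Levenberg-Marquardt scheme converges for $\kappa=0$ under an explicit smallness condition, which admits $\eta\le1/3$ (Theorem 12).

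Convergence is subsequential unless the solution is unique, and it is strict under a continuity assumption on $F'$. Theorem 13 deals with nonlinearity conditions that hold only near a solution.

The main proof does not use monotonicity of the error. It bounds the accumulated subgradient by a weighted sum of residuals, and compactness in $BV$ takes the place of uniform convexity.

## 2 Iteration Schemes

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $X=L^p(\Omega)$ with $1<p\le\infty$, and let $X'=L^{p'}(\Omega)$ with $1/p+1/p'=1$. The admissible set $\mathcal D$ is convex, bounded in $X$ and closed in $L^1(\Omega)$. The operator $F$ maps $\mathcal D$ into a real Hilbert space $H$ with norm $\|\cdot\|$, and the data satisfy $\|y^\delta-\bar y\|\le\delta$ with $\delta>0$. The penalty is

$$J(x)=|x|_{BV(\Omega)}+\frac\kappa2\|x\|_{L^2(\Omega)}^2+\chi_{\mathcal D}(x),\qquad\kappa\ge0, \tag{2}$$

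where $\chi_{\mathcal D}$ is the convex indicator function and $p\ge2$ if $\kappa>0$.

Both schemes start from $x_0\in\operatorname{dom}J$ and any $\xi_0\in X'$, for instance $\xi_0=0$. We write

$$D_k(x)=J(x)-\langle\xi_k,x\rangle-\inf_{z}\{J(z)-\langle\xi_k,z\rangle\}\ge0 .$$

If $\xi_k\in\partial J(x_k)$, this is the Bregman distance $J(x)-J(x_k)-\langle\xi_k,x-x_k\rangle$. We set $r(x)=F(x)-y^\delta$ and $r_k=r(x_k)$. Our parameters $t_k>0$ are the reciprocals of the parameters $\alpha_k$ in [BB09]. Minimizers need not be unique, and all results hold for every choice of them.

### 2.1 Iterated Variational Method

The iterated Tikhonov, or iterated variational, method reads

$$x_{k+1}\in\operatorname*{arg\,min}_{x\in\mathcal D}\Big\{\frac{t_k}2\|r(x)\|^2+D_k(x)\Big\},\qquad \xi_{k+1}=\xi_k-t_kF'(x_{k+1})^*s_k, \tag{3}$$

with $s_k=r_{k+1}$.

### 2.2 Levenberg-Marquardt-Type Method

Linearizing $F$ gives a scheme with convex subproblems,

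$$x_{k+1}\in\operatorname*{arg\,min}_{x\in\mathcal D}\Big\{\frac{t_k}2\|r_k+F'(x_k)(x-x_k)\|^2+D_k(x)\Big\},\qquad \xi_{k+1}=\xi_k-t_kF'(x_k)^*s_k, \tag{4}$$

with $s_k=r_k+F'(x_k)(x_{k+1}-x_k)$. We do not treat the Landweber-type scheme of [BB09], whose step size restriction degenerates as $\kappa\to0$.

### 2.3 Stopping Rule and Parameter Choice

For a fixed $\tau>1$ we stop at

$$k^*=\inf\{k:\|r_k\|\le\tau\delta\}. \tag{5}$$

We assume $\|r_0\|>\tau\delta$ throughout. This holds for small $\delta$ unless $x_0$ is already a solution.

*Prescribed parameters* are sequences independent of $\delta$ that satisfy the conditions used in [JZ14]: for some $q\ge1$,

$$\sum_{k}t_k=\infty,\qquad t_{k+1}\le q\,t_k . \tag{6}$$

For *adaptive parameters* in (3), fix $t_{-1}>0$, $q>1$ and a summable sequence $\varepsilon_k>0$. Step $k$ begins with $t=t_{k-1}$ and computes a minimizer $u$ of the subproblem with parameter $t$. If

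$$t\|r(u)\|^2\le\varepsilon_k\qquad\text{or}\qquad\|r(u)\|\le\tau\delta, \tag{7}$$

we set $t_k=t$ and $x_{k+1}=u$. Otherwise the trial $(t,u)$ is *rejected* and the step is repeated with $qt$. The rule resembles the penalty update in multiplier methods [Pow69]. It requires no knowledge of the nonlinearity of $F$.

## 3 Convergence Analysis

We write $x_m\overset*\rightharpoonup x$ if $J(x_m)$ is bounded and $x_m\to x$ in $L^1(\Omega)$. This implies weak\* convergence in $BV(\Omega)$, the inequality $J(x)\le\liminf J(x_m)$, and $\langle\xi,x_m\rangle\to\langle\xi,x\rangle$ for all $\xi\in X'$. Since $\mathcal D$ is bounded, any sequence on which $J$ or $D_0$ is bounded has a subsequence converging in this sense.

The convergence is called *strict* if also $J(x_m)\to J(x)$. In that case $|x_m|_{BV}\to|x|_{BV}$, because each term of (2) is lower semicontinuous.

The following assumptions are in force throughout.

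**Assumptions 1.**

(i) If $x_m\overset*\rightharpoonup x$ and $F(x_m)\rightharpoonup y$, then $F(x)=y$.

(ii) For each $x\in\mathcal D$ there is a bounded linear map $F'(x):X\to H$, with adjoint mapping into $X'$, such that $F(x+s(z-x))=F(x)+sF'(x)(z-x)+o(s)$ as $s\downarrow0$ for every $z\in\mathcal D$.

(iii) The set $\mathcal S=\{z\in\operatorname{dom}J:F(z)=\bar y\}$ contains an element $\bar x$.

The next assumption is used only for strict convergence.

**Assumption 2.** If $x_m\to x$ strictly, then for all $z\in\mathcal D$ and $v\in H$ we have, in norm,

$$F(x_m)\to F(x),\qquad F'(x_m)(z-x_m)\to F'(x)(z-x),\qquad F'(x_m)^*v\to F'(x)^*v .$$

This holds if $F$ and $F'$ are continuous with respect to the norm of $X$, provided that either $p\le d/(d-1)$ is finite (Lemma 7), or $p=2$ and $\kappa>0$.

Our basic nonlinearity condition is

$$\|F'(x)(z-x)\|\le L\|F(z)-F(x)\|,\qquad x,z\in\mathcal D, \tag{8}$$

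with an arbitrary constant $L$. It is equivalent to (1) holding on $\mathcal D$ with some finite $\eta$.

**Definition.** A scheme *converges weakly* if, for all noise levels $\delta_m\to0$ and corresponding data, the indices $k_m^*$ are finite and every subsequence of the stopped iterates has a subsequence with $x_{k_m^*}\overset*\rightharpoonup z\in\mathcal S$. It *converges strictly* if, in addition, every such subsequence converges strictly and satisfies $D_{k^*_m}(z)\to0$.

If $\mathcal S=\{\bar x\}$, the whole sequence then converges. Quantities belonging to the run with noise level $\delta_m$ carry a superscript $m$ where needed.

### 3.1 Monotonicity

We first check that the schemes are well defined and record how the residuals behave.

**Proposition 1.** *The subproblems in (3) and (4) have minimizers, and $\xi_k\in\partial J(x_k)$ for $k\ge1$.*

*Proof.* Along a minimizing sequence, $J$ and the misfit are bounded. Pass to a subsequence that converges in the sense above and whose misfit vectors converge weakly. Assumptions 1 identify the weak limit, and lower semicontinuity gives a minimizer.

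Now compare $x_{k+1}$ with $x_{k+1}+s(z-x_{k+1})$ for $z\in\operatorname{dom}J$. Using convexity of $J$, dividing by $s$ and letting $s\downarrow0$ gives $J(z)\ge J(x_{k+1})+\langle\xi_{k+1},z-x_{k+1}\rangle$. □

**Proposition 2.** *Let $k\ge1$. Any minimizer $u$ of the subproblem in (3), for any parameter $t$, satisfies $\|r(u)\|\le\|r_k\|$. For (4) we have $\|s_k\|^2+\|s_k-r_k\|^2\le\|r_k\|^2$.*

*Proof.* The first claim follows from $D_k(x_k)=0\le D_k(u)$. For the second, monotonicity of $\partial J$ gives

$$0\le\langle\xi_{k+1}-\xi_k,x_{k+1}-x_k\rangle=-t_k\langle s_k,s_k-r_k\rangle .$$

Now expand $\|r_k\|^2=\|s_k-(s_k-r_k)\|^2$. □

### 3.2 Basic Properties

The three-point identity of [CT93] takes the form

$$D_k(z)+D_n(x_k)=D_n(z)+\langle\xi_k-\xi_n,x_k-z\rangle,\qquad k\ge1,\ n\ge0 . \tag{9}$$

If $u$ solves subproblem $k$ of (3) with parameter $t$, comparison with $z\in\mathcal S$ gives

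$$\frac t2\big(\|r(u)\|^2-\delta^2\big)+D_0(u)\le D_0(z)+\langle\xi_k-\xi_0,u-z\rangle . \tag{10}$$

If (1) holds on $\mathcal D$, then for $z\in\mathcal S$ and $\|r(x)\|>\tau\delta$,

$$\|r(x)+F'(x)(z-x)\|\le\eta\|r(x)\|+(1+\eta)\delta\le\theta\|r(x)\|,\qquad\theta:=\eta+\frac{1+\eta}\tau . \tag{11}$$

To treat both schemes together, put $\hat x_j=x_{j+1}$ for (3) and $\hat x_j=x_j$ for (4). For $j<k^*$ define

$$\rho_j=\max\{\|s_j\|,\|r(\hat x_j)\|,\tau\delta\},\qquad w_j=t_j\rho_j^2,\qquad W=\sum_{j<k^*}w_j .$$

The next estimate is the summation argument of [HNS95; BB09]. It does not require $L$ to be small.

**Lemma 3.** *Assume (8). For integers $0\le n\le l\le k^*$, $u\in\mathcal D$ and $z\in\mathcal S$,*

$$|\langle\xi_l-\xi_n,u-z\rangle|\le L\sum_{j=n}^{l-1}t_j\rho_j\big(3\rho_j+\|r(u)\|\big).$$

*If $\|r(u)\|\le\rho_j$ for all $j<l$, the right-hand side is at most $4L\sum_{j=n}^{l-1}w_j$.*

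*Proof.* Write $u-z=(u-\hat x_j)-(z-\hat x_j)$. Then (8) gives

$$\|F'(\hat x_j)(u-z)\|\le L(\|r(u)\|+2\rho_j+\delta).$$

Multiply by $t_j\|s_j\|$, use $\delta\le\rho_j$ and sum over $j$. □

Consider runs with $\delta_m\to0$. We call a sequence of integers $l_m\le k_m^*$ *tight* if the following two conditions hold.

(a) For each $j$, the numbers $t_j^m$ with $j<l_m$ lie in a compact subset of $(0,\infty)$.

(b) $\lim_{n\to\infty}\limsup_{m\to\infty}\sum_{n\le j<l_m}w_j^m=0$.

**Lemma 4.** *Assume (8) and Assumption 2, and let $(l_m)$ be tight. If $u_m\overset*\rightharpoonup z\in\mathcal S$ and $\|r(u_m)\|\le\rho_j^m$ for all $j<l_m$, then $\langle\xi^m_{l_m}-\xi_0,u_m-z\rangle\to0$.*

*Proof.* We claim that for fixed $j$, any subsequence of runs with $j\le l_m$ has a further subsequence along which $x_j^m$ converges strictly and $\xi_j^m$ converges in $X'$. This is trivial for $j=0$.

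Suppose it holds for $j$, and let $j<l_m$. We may assume that $x_j^m$ and $\xi_j^m$ converge in this way and that $t_j^m\to t>0$. Let $G_m(x)$ be the vector inside the norm in subproblem $j$, so that $s_j^m=G_m(x_{j+1}^m)$. By Assumption 2, $G_m(x)$ has a strong limit $G(x)$ for each $x\in\mathcal D$.

Comparison with $\bar x$ bounds $J(x_{j+1}^m)$ and $\|s_j^m\|$. Along a subsequence we therefore have $x_{j+1}^m\overset*\rightharpoonup x$ and $s_j^m\rightharpoonup G(x)$. The weak limit is identified by Assumptions 1(i) for (3), and by $\langle F'(x_j^m)^*v,x_{j+1}^m-x\rangle\to0$ for (4). Comparison with $x$ yields

$$\limsup_m\Big(\frac t2\|s_j^m\|^2+J(x_{j+1}^m)\Big)\le\frac t2\|G(x)\|^2+J(x).$$

Both terms are lower semicontinuous, so both converge. Hence $x_{j+1}^m\to x$ strictly and $s_j^m\to G(x)$ in norm. By Assumption 2 and the uniform boundedness principle, $\xi^m_{j+1}$ converges. This proves the claim.

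For fixed $n$, the elements $\xi^m_{\min\{n,l_m\}}$ thus form a relatively compact subset of $X'$. It follows that $\langle\xi^m_{\min\{n,l_m\}}-\xi_0,u_m-z\rangle\to0$. By Lemma 3, the remaining part of the pairing is at most $4L\sum_{n\le j<l_m}w_j^m$ in modulus. Let $m\to\infty$ and then $n\to\infty$. □

This leads to a convergence criterion that involves only parameters and residuals.

**Lemma 5.** *Assume (8). If for all $\delta_m\to0$ the indices $k_m^*$ are finite and $W^m$ is bounded, the scheme converges weakly. If moreover Assumption 2 holds and $(k_m^*)$ is always tight, it converges strictly.*

*Proof.* We have $\|r_{k^*}\|\le\tau\delta\le\rho_j$. Hence (9) and Lemma 3 give $D_0(x_{k^*})\le D_0(\bar x)+4LW$. Since $F(x_{k_m^*})\to\bar y$, compactness and Assumptions 1(i) prove weak convergence.

Under the additional hypotheses, let $x_{k_m^*}\overset*\rightharpoonup z$. By (9) and Lemma 4,

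$$D_{k_m^*}(z)+D_0(x_{k_m^*})\to D_0(z).$$

As $D_{k^*_m}(z)\ge0$ and $\liminf D_0(x_{k^*_m})\ge D_0(z)$, we obtain $D_{k_m^*}(z)\to0$ and $J(x_{k_m^*})\to J(z)$. □

For prescribed parameters the criterion is verified as follows. Put $\beta=\delta$ for (3) and $\beta=\|r_0\|$ for (4).

**Lemma 6.** *Assume (6) and (8). Suppose there is $C_0$ such that every run satisfies, for all $z\in\mathcal S$,*

$$\frac{t_0}2\|s_0\|^2+D_0(x_1)\le\frac{t_0}2\beta^2+D_0(z), \tag{12a}$$

$$\|r_{k+1}\|\le C_0\rho_k\qquad(0\le k<k^*), \tag{12b}$$

$$\sum_{l\le j<k^*}w_j\le C_0\big(D_l(z)+t_l\|r_l\|^2\big)\qquad(1\le l<k^*). \tag{12c}$$

*Then, with $C$ depending only on $C_0$, $L$, $q$ and $\tau$,*

$$W\le CE,\qquad E:=D_0(\bar x)-D_0(x_1)+t_0\beta^2 . \tag{13}$$

*The scheme converges weakly, and strictly under Assumption 2.*

*Proof.* By (12a), $t_0(\|s_0\|^2+\beta^2)\le2E$. Since $\rho_0\le\max\{\|s_0\|,\tau\beta\}$, we get $w_0\le2\tau^2E$. From (9), Lemma 3 and (12b),

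$$D_1(\bar x)\le E+L(3+C_0)w_0,\qquad t_1\|r_1\|^2\le qC_0^2w_0 .$$

Now (12c) gives (13). In particular $W$ stays bounded as $\delta\to0$. Since $\tau^2\delta^2\sum_{j<k^*}t_j\le W$, the index $k^*$ is finite. Lemma 5 gives weak convergence.

It remains to prove (b) for $(k_m^*)$ under Assumption 2. If (b) fails, then along a subsequence there are $\epsilon>0$ and $n_m\to\infty$ with

$$\sum_{n_m\le j<k_m^*}w_j^m\ge\epsilon . \tag{14}$$

By a diagonal argument we may assume $w_j^m\to w_j^\infty$ for each $j$, where $\sum_jw_j^\infty<\infty$. Choose $N_m\le n_m$ tending to infinity so slowly that

$$\sum_{j<N_m}|w_j^m-w_j^\infty|\to0 .$$

Using a device from [HNS95], let $l_m$ minimize $\|r_l\|$ over $0\le l\le N_m$. Then $(l_m)$ is tight, and $\|r_{l_m}\|\le\rho_j^m$ for $j<N_m$. It follows that $\|r_{l_m}\|^2\sum_{j<N_m}t_j\le W^m$, so $r_{l_m}\to0$. In particular $l_m\ge1$ for large $m$.

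We also have $t_{l_m}\|r_{l_m}\|^2\to0$. This is clear along subsequences with bounded $l_m$. Along subsequences with $l_m\to\infty$, it follows from $t_{l_m}\|r_{l_m}\|^2\le qC_0^2w^m_{l_m-1}$.

By (9) and Lemma 3, $D_0(x_{l_m})$ is bounded, so we may assume $x_{l_m}\overset*\rightharpoonup z\in\mathcal S$. Then (9), Lemma 4 and lower semicontinuity give $D_{l_m}(z)\to0$. With this $z$ and $l=l_m$, inequality (12c) contradicts (14). □

The last lemma is known (cf. [RS15]). For $d=2$ it shows that strong $L^2$ convergence survives the removal of the quadratic term.

**Lemma 7.** *Strict convergence implies convergence in $L^\nu(\Omega)$ for all finite $\nu\le d/(d-1)$.*

*Proof.* Let $T_M$ be truncation at the levels $\pm M$, and put $S_Mx=x-T_Mx$. The coarea formula gives $|x|_{BV}=|T_Mx|_{BV}+|S_Mx|_{BV}$. Both terms are lower semicontinuous in $L^1$, so both converge when $x_m\to x$ strictly. By the Sobolev inequality,

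$$\limsup_m\|S_Mx_m\|_{L^\nu}\le C\big(|S_Mx|_{BV}+\|S_Mx\|_{L^1}\big).$$

The right-hand side tends to zero as $M\to\infty$, while $T_Mx_m\to T_Mx$ in $L^\nu$ for each $M$. □

### 3.3 Convergence of the Iterated Variational Method

We can now prove the main result.

**Theorem 8.** *Let Assumptions 1 hold, and let (8) hold with any constant $L$. For all $\kappa\ge0$, $\tau>1$ and starting values as in Section 2, the scheme (3) with the adaptive rule (7) converges weakly. Under Assumption 2 it converges strictly. If $\varepsilon_k$ decays geometrically, the total number of subproblems solved is $O(|\log\delta|)$ as $\delta\to0$.*

*Proof.* For $j\le k^*-2$ we have $\|r_{j+1}\|>\tau\delta$, so (7) gives

$$t_{-1}\tau^2\delta^2\le w_j=t_j\|r_{j+1}\|^2\le\varepsilon_j . \tag{15}$$

Let $(t,u)$ be a trial rejected in step $l<k^*$. Then $\|r(u)\|>\tau\delta$, and Proposition 2 gives $\|r(u)\|\le\rho_j$ for $j<l$. With $c_\tau=(1-\tau^{-2})/2$, inequality (10) yields

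$$c_\tau t\|r(u)\|^2+D_0(u)\le D_0(z)+\langle\xi_l-\xi_0,u-z\rangle,\qquad z\in\mathcal S. \tag{16}$$

For $z=\bar x$, Lemma 3 and (15) bound the right-hand side by

$$M:=D_0(\bar x)+4L\sum_j\varepsilon_j .$$

Thus every rejected parameter satisfies $t\le M/(c_\tau\tau^2\delta^2)$. The parameter never decreases and each rejection multiplies it by $q$. Hence there are $O(|\log\delta|)$ rejections in the whole run. By (15), $k^*$ is finite, and it is $O(|\log\delta|)$ for geometric $\varepsilon_k$.

The last weight is $w_{k^*-1}=\tau^2t_{k^*-1}\delta^2$. If no trial was rejected, it equals $\tau^2t_{-1}\delta^2$. Otherwise $t_{k^*-1}=qt$ for the last rejected trial $(t,u)$, and

$$w_{k^*-1}\le q\,t\|r(u)\|^2\le qM/c_\tau . \tag{17}$$

So $W$ is bounded, and Lemma 5 gives weak convergence.

Now let Assumption 2 hold and $\delta_m\to0$.

*Claim.* If $(t'_m,u_m)$ is rejected in step $l_m$, where $(l_m)$ is tight and $t'_m\to\infty$, then $t'_m\|r(u_m)\|^2\to0$.

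Indeed, (16) with $z=\bar x$ shows that $D_0(u_m)$ is bounded and $r(u_m)\to0$. Every subsequence therefore has a subsequence with $u_m\overset*\rightharpoonup z\in\mathcal S$. Insert this $z$ into (16). The pairing tends to zero by Lemma 4, and $\liminf D_0(u_m)\ge D_0(z)$. This proves the claim.

We next verify (a) for $(k_m^*)$. The lower bound $t_j^m\ge t_{-1}$ is clear. Suppose that $j$ is the smallest index for which $t_j^m$ is unbounded, and pass to a subsequence with $t_j^m\to\infty$. Since $t_{j-1}^m$ is bounded, a trial $(t_j^m/q,u_m)$ is rejected in step $j$ for large $m$. The constant sequence $l_m=j$ is tight by minimality of $j$. The claim gives $(t_j^m/q)\|r(u_m)\|^2\to0$, whereas rejection requires this quantity to exceed $\varepsilon_j$. Hence (a) holds.

Together with (15), this shows that every sequence $l_m\le k_m^*-1$ is tight. Along subsequences with $t_{k_m^*-1}\to\infty$, the claim and (17) give $w_{k_m^*-1}\to0$. Along subsequences with bounded $t_{k_m^*-1}$, the same follows from $\delta_m\to0$. In view of (15), $(k_m^*)$ is tight, and Lemma 5 applies. □

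A large constant can also be handled without adaptivity if (8) is replaced by

$$\|F'(x)(u-z)\|\le L\|F(u)-\bar y\|,\qquad x,u\in\mathcal D,\ z\in\mathcal S. \tag{18}$$

This is related to the range invariance conditions of [HNS95], but involves no smallness. It also identifies the limit.

**Theorem 9.** *Let Assumptions 1 and (18) hold, let $\kappa\ge0$ and $\tau>1$, and let $t_k=t_0q^k$ with*

$$\sqrt q>1+\frac{2L\tau}{\tau-1}.$$

*Then (3) converges strictly, and every limit minimizes $J-\langle\xi_0,\cdot\rangle$ over $\mathcal S$.*

*Proof.* By compactness, $d^*=\min_{\mathcal S}D_0$ is attained. The function

$$\zeta(s)=\sup\{d^*-D_0(u):u\in\operatorname{dom}J,\ \|F(u)-\bar y\|\le s\}$$

takes values in $[0,d^*]$. By compactness, lower semicontinuity and Assumptions 1(i), it tends to zero as $s\downarrow0$. Put

$$\Lambda_k=\sum_{j<k}t_j\|r_{j+1}\|,\qquad\lambda_k=\frac{\Lambda_k}{\sqrt{t_k}},\qquad a_k=\sqrt{t_k}\,\|r_{k+1}\| .$$

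Condition (18) gives $|\langle\xi_k-\xi_0,u-z\rangle|\le L\Lambda_k\|F(u)-\bar y\|$ for $z\in\mathcal S$.

For $k\le k^*-2$ we have $\delta<\|r_{k+1}\|/\tau$. Applying (10) with a minimizing $z$, we obtain

$$\frac{\tau^2-1}{2\tau^2}a_k^2\le g_k+L\frac{\tau+1}\tau\lambda_ka_k,\qquad g_k:=\zeta(2\|r_{k+1}\|).$$

Since $\lambda_{k+1}=(\lambda_k+a_k)/\sqrt q$, it follows that

$$a_k\le\frac{2L\tau}{\tau-1}\lambda_k+C\sqrt{g_k},\qquad\lambda_{k+1}\le\gamma\lambda_k+C\sqrt{g_k}, \tag{19}$$

where $\gamma=q^{-1/2}\big(1+2L\tau/(\tau-1)\big)<1$ and $\lambda_0=0$.

As $g_k\le d^*$, the numbers $a_k$ for $k\le k^*-2$ and $\lambda_k$ for $k\le k^*-1$ are bounded independently of $k$ and $\delta$. Thus $\tau\delta<\|r_{k+1}\|\le Ct_k^{-1/2}$ for $k\le k^*-2$, and $k^*$ is finite. Moreover $g_k\le\zeta(2Ct_k^{-1/2})$. A second use of (19) gives $a_k\le\bar a_k$ for $k\le k^*-2$, with a null sequence $(\bar a_k)$ independent of $\delta$.

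Consequently $t_{k^*-1}\delta^2\to0$ as $\delta\to0$. This is clear when $k^*$ stays bounded, and when $k^*\to\infty$ it follows from $t_{k^*-1}\delta^2\le q\,\bar a_{k^*-2}^2$. Hence

$$\Lambda_{k^*}\delta\le\lambda_{k^*-1}\sqrt{t_{k^*-1}}\,\delta+\tau t_{k^*-1}\delta^2\to0 .$$

By (9), every $z\in\mathcal S$ satisfies

$$D_{k^*}(z)+D_0(x_{k^*})\le D_0(z)+L(\tau+1)\Lambda_{k^*}\delta .$$

A minimizing $z$ gives $\limsup D_0(x_{k^*})\le d^*$. By compactness and lower semicontinuity, limits exist along subsequences, minimize $D_0$ over $\mathcal S$, and are attained strictly. Taking $z$ to be such a limit gives $D_{k^*}(z)\to0$. □

General prescribed parameters, including constant ones, are admissible under an angle condition of the type used in [Sch95]:

$$\langle F'(x)(x-z),F(x)-\bar y\rangle\ge\mu\|F(x)-\bar y\|^2,\qquad x\in\mathcal D,\ z\in\mathcal S. \tag{20}$$

**Theorem 10.** *Let Assumptions 1 and (6) hold, and let $\kappa\ge0$. Assume one of the following:*

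*(i) condition (1) holds on $\mathcal D$ with $\eta<1$, and $\tau>(1+\eta)/(1-\eta)$;*

*(ii) conditions (8) and (20) hold with $\mu>0$, and $\tau>1+L/\mu$.*

*Then (3) satisfies (13) and converges weakly. Under Assumption 2 it converges strictly.*

*Proof.* Condition (8) holds in both cases. There is also $c>0$ such that

$$\langle r(x),F'(x)(x-z)\rangle\ge c\|r(x)\|^2\qquad\text{if }z\in\mathcal S,\ \|r(x)\|>\tau\delta .$$

In case (i), (11) gives $c=1-\theta$. In case (ii), put $e=\|F(x)-\bar y\|$. The left-hand side is at least $\mu e^2-L\delta e$, while $e\ge(\tau-1)\delta$ and $e\ge(1-1/\tau)\|r(x)\|$. So we can take $c=(\mu-L/(\tau-1))(1-1/\tau)^2$.

By (9), $D_{j+1}(z)\le D_j(z)-cw_j$ for $j\le k^*-2$. Hence

$$\sum_{l\le j\le k^*-2}w_j\le D_l(z)/c .$$

If $k^*$ is finite, the last weight satisfies $w_{k^*-1}\le t_{k^*-1}\|r_{k^*-1}\|^2$. This bound equals $t_l\|r_l\|^2$ if $l=k^*-1$, and is at most $qw_{k^*-2}$ otherwise. This proves (12c). Inequality (12a) is (10), and (12b) is trivial. Lemma 6 applies. □

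The next example shows that (8) alone does not suffice for prescribed parameters. It also shows that the ratio $q$ in Theorem 9 must grow with $L$.

**Example 11.** Let $(t_k)$ satisfy (6), and take $\kappa=0$, $x_0=0$, $\xi_0=0$ and $y^\delta=\bar y=0$. Choose $\varphi\in BV(\Omega)\cap L^\infty(\Omega)$ with $|\varphi|_{BV}=2t_0$. On $\mathcal D=\{a\varphi:0\le a\le1\}$ define

$$F(a\varphi)=\big((1-a)(1+Ma),\,1-a\big)\in\mathbb R^2,\qquad M=2q+2 .$$

Then $\mathcal S=\{\varphi\}$, and both (8) and (18) hold with $L=2q+4$. The function $f(a)=\frac12\|F(a\varphi)\|^2$ satisfies $f(0)=1$, $f'(0)=2q$ and $f(a)\ge(1-a)^2$.

Suppose $x_0=\dots=x_k=0$. Then $\langle\xi_k,\varphi\rangle=-2q\sum_{j<k}t_j$. For $a>0$, the objective in step $k$ at $a\varphi$ exceeds its value at $0$ by more than

$$a\Big(-2t_k+2t_0+2q\sum_{j<k}t_j\Big)\ge0 .$$

Hence $x_{k+1}=0$. The iteration never stops if $\tau\delta<\sqrt2$.

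### 3.4 Convergence of the Levenberg-Marquardt-type Method

The analyses in [Han97; BB09; JY16] choose the parameters so that $\|s_k\|$ is at least a fixed fraction of $\|r_k\|$. For $\kappa=0$ this can be impossible. If $F$ is linear, the data are exact and $D_k(\bar x)=0$, then $s_k=0$ for every $t_k$, although $r_k$ need not vanish. We therefore add a residual term to the Bregman distance.

**Theorem 12.** *Let Assumptions 1 and (6) hold, let $\kappa\ge0$, and let (1) hold on $\mathcal D$ with $\eta<1$. With $\theta$ from (11) and $\omega=\eta/(1-\eta)$, assume*

$$\theta^2+\omega^2<\frac1{2q}. \tag{21}$$

*Then (4) satisfies (13) and converges weakly. Under Assumption 2 it converges strictly.*

For example, (21) holds if $\eta\le1/3$, $q<18/13$ and $\tau$ is large enough.

*Proof.* Condition (1) implies (8) and $\|F(z)-F(x)\|\le(1-\eta)^{-1}\|F'(x)(z-x)\|$. Therefore

$$\|r_{k+1}-s_k\|\le\omega\|s_k-r_k\|, \tag{22}$$

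which gives (12b).

Let $z\in\mathcal S$ and $b_k=r_k+F'(x_k)(z-x_k)$. By (11), $\|b_k\|\le\theta\|r_k\|$ for $k<k^*$. Comparing $x_1$ with $z$ gives (12a).

For $1\le k<k^*$, Proposition 2 shows that $\rho_k=\|r_k\|$ and $\|s_k-r_k\|\le\|r_k\|$. By (9),

$$D_{k+1}(z)-D_k(z)\le t_k\langle s_k,b_k-s_k\rangle\le\frac{t_k}2\big(\theta^2\|r_k\|^2-\|s_k\|^2\big).$$

By (6) and (22),

$$\frac{t_{k+1}}{4q}\|r_{k+1}\|^2\le\frac{t_k}2\big(\|s_k\|^2+\omega^2\|r_k\|^2\big).$$

Put $V_k=D_k(z)+t_k\|r_k\|^2/(4q)$. Adding the two inequalities gives

$$V_{k+1}\le V_k-\Big(\frac1{4q}-\frac{\theta^2+\omega^2}2\Big)w_k .$$

Summation yields (12c), and Lemma 6 applies. □

### 3.5 Local Nonlinearity Conditions

For $\kappa=0$, a small Bregman distance does not keep the iterates in a ball. The following result provides a replacement.

**Theorem 13.** *Assume the hypotheses of Theorem 10, or those of Theorem 12 with $t_k=t_0q^k$ and $q>1$. Let $p\le d/(d-1)$ be finite, and let $\bar x$ be the only minimizer of $D_0$ over $\mathcal S$. For every $\epsilon>0$ there is $\gamma>0$, independent of $x_0$, $t_0$ and the noise, such that $t_0\ge1/\gamma$ and $t_0\beta^2\le\gamma$ imply*

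$$\|x_k-\bar x\|_{X}<\epsilon\qquad(1\le k\le k^*).$$

*Proof.* We first show that for $1\le k\le k^*$,

$$t_0\|r_k\|^2\le CW,\qquad D_0(x_k)\le D_0(\bar x)+CW . \tag{23}$$

For (3), this follows from Proposition 2, (9) and Lemma 3. For (4), (12b) gives

$$\|r_k\|^2\sum_{j<k}t_j\le\frac{q}{q-1}C_0^2w_{k-1}.$$

By the Cauchy-Schwarz inequality, $\sum_{j<k}t_j\rho_j\|r_k\|\le CW$, and we conclude in the same way.

Now consider any sequence of runs with $t_0\to\infty$ and $t_0\beta^2\to0$. Then $\delta\le\beta\to0$. By (13), $W$ is bounded, so $r_1\to0$ by (23). By (12a), $\limsup D_0(x_1)\le D_0(\bar x)$. Compactness and uniqueness of the minimizer give $x_1\overset*\rightharpoonup\bar x$ and $D_0(x_1)\to D_0(\bar x)$. Thus $W\to0$ by (13).

Choose any index $1\le k\le k^*$ in each run. By (23), $r_k\to0$ and $\limsup D_0(x_k)\le D_0(\bar x)$. The same argument shows that $x_k\to\bar x$ strictly, and hence in $X$ by Lemma 7. The theorem follows by contradiction. □

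In the setting of [BB09], $d=p=2$ and $F$ is given on a closed convex set $\mathcal D(F)$. Let $\mathcal D$ be its intersection with a small closed ball around $\bar x$. The nonlinearity assumption of [BB09] gives (1) on $\mathcal D$ with $\eta$ as small as we wish. Under the hypotheses of Theorem 13, the iterates never reach the boundary of the ball.

The iterates of (3) are then local minimizers of the subproblems on $\mathcal D(F)$. For (4), convexity shows that the subproblems on $\mathcal D$ and on $\mathcal D(F)$ have the same minimizers. This gives counterparts of Theorems 6 and 9 of [BB09] for $\kappa=0$.

## 4 Application to Parameter Identification

We return to the two problems with distributed measurements considered in [BB09]. In both cases $\kappa=0$ is allowed.

### 4.1 Identification of a Reaction Coefficient

Let $\Omega\subset\mathbb R^2$ have a smooth boundary, and let $f\in L^2(\Omega)$ and $g\in H^{3/2}(\partial\Omega)$. Define $F(a)=u(a)$ by

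$$-\Delta u+au=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .$$

Take $X=H=L^2(\Omega)$ and $\mathcal D=\{a\ge0:\|a\|_{L^2}\le M\}$ with arbitrary $M$. Let $\bar y=u(\bar a)$ with $\bar a\in\mathcal D\cap BV(\Omega)$.

**Corollary 14.** *The scheme (3) with adaptive parameters converges strictly. If $u(\bar a)$ is bounded below by a positive constant, then $\mathcal S=\{\bar a\}$, and (3) also converges strictly for $t_k=t_0q^k$ with $q$ sufficiently large.*

*Proof.* Let $V=H^2(\Omega)\cap H_0^1(\Omega)$ and $A(a)=-\Delta+a:V\to L^2(\Omega)$. The energy estimate, elliptic regularity and the compact embedding $V\subset L^\infty$ bound $A(a)$ and its inverse uniformly on $\mathcal D$. By duality, $\|A(a)^{-1}h\|_{L^2}$ is uniformly equivalent to $\|h\|_{V^*}$. Also $u(a)$ is bounded in $H^2$, and

$$F'(a)h=-A(a)^{-1}(hu(a)),\qquad F(b)-F(a)=-A(b)^{-1}\big((b-a)u(a)\big).$$

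These formulas show that $F$ is Lipschitz continuous with respect to the $L^1$ norm, and that $F'$ is continuous with respect to the $L^2$ norm. Hence Assumptions 1 and 2 hold. Both $\|F'(a)(b-a)\|$ and $\|F(b)-F(a)\|$ are equivalent to $\|(b-a)u(a)\|_{V^*}$. This gives (8), and Theorem 8 applies.

If $u(\bar a)\ge c>0$, the second formula gives $\mathcal S=\{\bar a\}$. The quotients $u(a)/u(\bar a)$ are bounded in the algebra $H^2(\Omega)$, so they are uniformly bounded multipliers on $V$ and $V^*$. Thus

$$\|(b-\bar a)u(a)\|_{V^*}\le C\|(b-\bar a)u(\bar a)\|_{V^*}.$$

This gives (18), and Theorem 9 applies. □

### 4.2 Identification of a Diffusion Coefficient

For $f\in H^{-1}(\Omega)$, let $F(a)=u(a)\in H_0^1(\Omega)$ solve

$$-\operatorname{div}(a\nabla u)=f .$$

This problem lies outside the convergence theory of [BB09]. We treat it with data in $H=H_0^1(\Omega)$, normed by $\|\nabla\cdot\|_{L^2}$. Our result does not cover a misfit measured in $L^2$.

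Take $X=L^\infty(\Omega)$ and $\mathcal D=\{a_-\le a\le a_+\}$ with $a_->0$, and let $R=a_+/a_-$ be the contrast. Let $\bar y=u(\bar a)$ with $\bar a\in\mathcal D\cap BV(\Omega)$.

**Corollary 15.** *In any dimension, the following schemes converge strictly:*

*(i) scheme (3) with adaptive parameters, for every $R$ and every $\tau>1$;*

*(ii) scheme (3) with parameters (6), if $R<3+2\sqrt2$ and $\tau$ is large enough;*

*(iii) scheme (4) with parameters (6), if $R\le4/3$, $q<18/13$ and $\tau$ is large enough.*

*Proof.* Define self-adjoint operators on $H$ by $\langle A(a)u,v\rangle=\int_\Omega a\nabla u\cdot\nabla v$. For $a\in\mathcal D$ their spectra lie in $[a_-,a_+]$. We have

$$F'(a)h=-A(a)^{-1}A(h)u(a),\qquad F'(a)^*v=-\nabla u(a)\cdot\nabla A(a)^{-1}v\in L^1(\Omega).$$

Since $A(a)u(a)=A(b)u(b)$, it follows that

$$F'(a)(b-a)=A(a)^{-1}A(b)\big(F(b)-F(a)\big). \tag{24}$$

If $a_m\to a$ in $L^1$ within $\mathcal D$, dominated convergence gives $A(a_m)\to A(a)$ in the strong operator topology. The inverses are uniformly bounded, so they converge strongly as well. Together with (24), this verifies Assumptions 1 and 2.

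By (24), condition (8) holds with $L=R$, so Theorem 8 gives (i). Since $I-A(a)^{-1}A(b)=A(a)^{-1}A(a-b)$, condition (1) holds with $\eta=R-1$, so Theorem 12 gives (iii).

For (ii), let $\phi=\arcsin\frac{R-1}{R+1}$. Each of $A(b)$ and $A(a)^{-1}$ is within distance $c\sin\phi$ of $cI$ for some $c>0$. Each therefore turns any vector by an angle of at most $\phi$. If $R<3+2\sqrt2$, then $\phi<\pi/4$, and

$$\langle A(b)v,A(a)^{-1}v\rangle\ge R^{-1}\cos(2\phi)\|v\|^2 .$$

By (24) this is (20) with $\mu>0$, so Theorem 10 gives (ii). □

A large cone constant cannot be avoided here by localization. Let $\Omega=(0,1)$ and $f=1$, and let $\bar a$ jump from $a_-$ to $a_+$ at $1/2$. The flux $\bar a\,u(\bar a)'$ does not vanish at $1/2$. Moving the jump to $1/2-\epsilon$ gives coefficients $b_\epsilon$ that converge strictly to $\bar a$.

Put $v=F(b_\epsilon)-F(\bar a)$ and $w=F'(\bar a)(b_\epsilon-\bar a)$. Then $|v'|$ is of exact order one on $(1/2-\epsilon,1/2)$ and is $O(\epsilon)$ elsewhere. By (24), $\bar aw'=b_\epsilon v'+O(\epsilon)$. Hence $\|w-v\|/\|v\|\to R-1$. For $R\ge2$, condition (1) with $\eta<1$ thus fails in every strict neighbourhood of $\bar a$, while Corollary 15(i) still applies.

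## 5 Conclusions

On bounded convex admissible sets, and under the stated nonlinearity conditions, the iterated variational and Levenberg-Marquardt-type methods converge with the total variation alone as penalty. For the iterated variational method with adaptive parameters, any finite cone constant is sufficient. This covers the reaction problem on arbitrarily large sets of nonnegative coefficients, and the diffusion problem with $H^1$ data at arbitrary contrast.

The results for large constants rely on global minimizers of subproblems that may be nonconvex. It remains open whether they have an analogue for a scheme with convex subproblems. The diffusion problem with $L^2$ data and problems with boundary measurements also remain open, since we have not verified (8) for them.
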